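\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,microtype,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\title{Hiding Functions of Inputs Under\\ Finitely Many Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob wish to compute a function $f$ of inputs from finite sets, while a function $g$ of the inputs stays hidden from Alice and a function $h$ stays hidden from Bob. Kurri and Prabhakaran characterized the triples $(f,g,h)$ for which one protocol is secure under all input distributions. We show that their theorem is the limiting case of a strict hierarchy. For each $k\geq1$, we characterize by forbidden submatrices the triples for which every list of $k$ input distributions has a perfectly secure protocol. The converse tolerates small leakage. When one user hides its whole input, we also characterize secure computability for each individual distribution by a finite linear system, and show that block codes with any number of rounds do not help. Finally, we answer their question of whether asymptotic and perfect secure computability agree for interactive protocols. They agree for every fixed number of rounds if the inputs are independent or one user hides its whole input, but in general they differ already at three rounds.
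\end{abstract}

\section{Introduction}
A user taking part in a joint computation often needs to protect only some attribute of the data. Kurri and Prabhakaran~\cite{KP} modelled this by a triple of functions on a finite set $\cX\times\cY$. Alice holds $x$, Bob holds $y$, and both compute $f(x,y)$. Beyond their own input and the output, Alice must learn nothing about $g(x,y)$ and Bob must learn nothing about $h(x,y)$. The main theorem of~\cite{KP} says that a single protocol achieves this under all input distributions exactly when the matrix of $f$ has no forbidden submatrix. That work also shows that feasibility can change with the distribution, proves that asymptotic and perfect security agree for one-way communication, and asks whether they agree for several rounds.

We study protocols that may depend on what is known about the distribution. The designer is given a list of $k$ distributions and must provide security under each of them. The case $k=1$ is that of a known distribution, and large $k$ gives the distribution-free problem.

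For the classical requirement $g=y$, $h=x$, the securely computable functions were determined by Beaver~\cite{Beaver89} and Kushilevitz~\cite{Kus}. Their result was extended to statistical security in~\cite{MPR,KMR}. Under the same requirement, Data et al.~\cite{DKRP} proved that asymptotic and perfect security agree for each fixed number of rounds, even for randomized functions, and that only the support of the input distribution matters. Basu et al.~\cite{BKMN22,BKMN26} treat randomized functions geometrically and obtain a decision procedure for binary inputs.

Hiding an attribute under a known distribution has mostly been studied for a single message. There the possible disclosures are governed by a null space~\cite{BY}, and the best one is found by linear programming~\cite{RG}. Interactive trade-offs between leakage and distortion appear in~\cite{MS}. Privacy relative to a set of distributions is the basis of the Pufferfish framework~\cite{KM}.

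We prove the following.
\begin{itemize}
\item Every list of $k$ distributions has a perfectly secure protocol if and only if there is no \emph{$k$-forbidden} submatrix (Theorem~\ref{thm:main}). For large $k$ this contains \cite[Theorem~1]{KP}, with a converse that allows leakage. The condition is different for every $k$, and testing it is coNP-complete for every fixed $k$ (Theorem~\ref{thm:hier}).
\item If one user hides its whole input, secure computability for any given list is equivalent to the feasibility of a finite linear system. This holds for both perfect and asymptotic security, with no limit on the rounds (Theorem~\ref{thm:lp}).
\item For a fixed number of rounds, asymptotic and perfect security agree if the inputs are independent or one user hides its whole input (Theorem~\ref{thm:rounds}). In general they differ at three rounds (Example~\ref{ex:ot}). This answers \cite[Remark~2]{KP} in the negative.
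\item If there is no $1$-forbidden submatrix, one sequence of protocols is asymptotically secure under all i.i.d.\ inputs. The condition is also necessary when one user hides its whole input. If all distributions on input blocks must be handled, the condition of~\cite{KP} remains necessary even with leakage $o(n)$ (Theorem~\ref{thm:univ}).
\end{itemize}

\section{Privacy in a Single Computation}
\subsection{Setting With $k$ Input Distributions}
The users are honest but curious. A protocol is a finite tree. At each internal node one user sends a message whose distribution depends on the node and on that user's input. The transcript $M$ is the leaf reached. As in~\cite{KP}, it determines the output $Z$, which we take to lie in the range of $f$. An $r$-round protocol consists of $r$ alternating messages. Public randomness can be included in the first message.

A \emph{$k$-state source} is a distribution $p$ of $(X,Y,W)$ on $\cX\times\cY\times\{1,\dots,k\}$. We write $p_w(x,y)=p(x,y,w)$. The protocol may depend on $p$, but it has no access to $W$. With $F=f(X,Y)$, $G=g(X,Y)$ and $H=h(X,Y)$, its \emph{error} is $P(Z\neq F)$ and its \emph{leakage} is
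\[
\Lambda=I(M;G|X,F,W)+I(M;H|Y,F,W).
\]
It is \emph{$\epsilon$-secure} if both are at most $\epsilon$, and \emph{perfectly secure} if both vanish. Thus perfect security means correctness and privacy under each of the distributions $p_{XY|W=w}$.

Fix a submatrix $C\times D$, where $C\subseteq\cX$ and $D\subseteq\cY$ are nonempty. Partition its cells into \emph{row classes} according to $(x,f(x,y))$, and more finely into \emph{row blocks} according to $(x,f(x,y),g(x,y))$. A \emph{row selection} picks one cell from every row block. It \emph{links} columns $y$ and $y'$ if it picks cells $(x,y)$ and $(x,y')$ of the same row class. The columns are \emph{$k$-connected} if there are $k$ row selections whose links together form a connected graph on $D$. Define column classes, column blocks, column selections and $k$-connected rows in the same way, using $(y,f(x,y))$ and $(y,f(x,y),h(x,y))$.

\begin{defn}
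A submatrix is \emph{$k$-forbidden} if $f$ is not constant on it, its rows are $k$-connected, and its columns are $k$-connected.
\end{defn}

A link joins cells with the same value of $f$. So a $k$-forbidden submatrix has at least two rows and two columns.

\begin{thm}\label{thm:main}
Fix a triple $(f,g,h)$ and $k\geq1$.
\begin{enumerate}[(a)]
\item If there is no $k$-forbidden submatrix, every $k$-state source has a perfectly secure protocol that sends at most $|\cX|+|\cY|-2$ bits.
\item Otherwise there are a $k$-state source and a constant $c$ such that every protocol errs with probability at least $\frac12-c\sqrt{\Lambda}$ on some input pair in the support of the source.
\end{enumerate}
\end{thm}

\begin{exmp}\label{ex:small}
The table lists $(f,g,h)$.
\[
\begin{array}{c|ccc}
 &y_1&y_2&y_3\\ \hline
x_1&(0,0,0)&(0,1,0)&(0,1,0)\\
x_2&(0,0,0)&(0,0,1)&(1,0,0)
\end{array}
\]
The rows can be linked only in column $y_2$, so a $k$-forbidden submatrix contains $y_2$ and $y_3$. The only possible column links are $y_1y_2$ and $y_1y_3$, and no selection gives both. Hence the matrix is $2$-forbidden but has no $1$-forbidden submatrix.

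Here is a protocol for a known distribution. Let $\theta=P(Y=y_3|X=x_1,Y\neq y_1)$, chosen arbitrarily if undefined. Bob sends a bit that equals $1$ with probability $\theta,0,1$ on inputs $y_1,y_2,y_3$. After a $0$ the output is $0$. After a $1$ Alice reveals $x$, and if $x=x_2$ Bob reveals $y$.
\end{exmp}

The proof rests on three claims. Let $p$ be a source whose inputs lie in $C\times D$. A \emph{row test} is a triple $(w,B,B')$, where $B,B'$ are distinct row blocks in one row class and $p_w(B),p_w(B')>0$. For $b\in\mathbb{R}^D$ put
\[
\avg{b}{w,B}=E[\,b(Y)\mid W=w,\ (X,Y)\in B\,].
\]
The vector $b$ \emph{passes} the test if $\avg{b}{w,B}=\avg{b}{w,B'}$. Column tests for $a\in\mathbb{R}^C$ are defined symmetrically. Call $p$ \emph{rigid on $C\times D$} if only constant vectors pass all row tests and only constant vectors pass all column tests.

\begin{claim}\label{cl:rank}
Some $k$-state source is rigid on $C\times D$ if and only if the rows and the columns of $C\times D$ are $k$-connected. The source can then be chosen positive on $C\times D\times\{1,\dots,k\}$.
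\end{claim}
\begin{proof}
We use multilinearity of determinants, as in the algebraic treatment of transversals~\cite{Edm}. Fix $y_0\in D$. For each $w$ and each row block $B$, let $v_{w,B}$ be a probability vector on the columns of $B$. Consider the system
\begin{equation}\label{eq:sys}
b(y_0)=0,\qquad \sum_y v_{w,B}(y)\,b(y)=t_{w,R(B)}\quad\forall\, w,B,
\end{equation}
where $R(B)$ is the class containing $B$. The unknowns are $b$ and the numbers $t_{w,R}$. Call $v$ \emph{good} if zero is the only solution. Equivalently, some minor whose order is the number of unknowns is nonzero.

A choice of point masses for all the $v_{w,B}$ is a choice of $k$ row selections. The block equations in \eqref{eq:sys} then say that $b$ is constant along links, and they determine $t$ from $b$. So such a choice is good exactly when its links connect $D$.

Suppose $p$ is rigid. Let $v_{w,B}$ be the conditional distribution under $p_w$ if $p_w(B)>0$, and arbitrary otherwise. Any solution of \eqref{eq:sys} passes all row tests, so $v$ is good. Fix a nonzero minor. Each $v_{w,B}$ occurs in only one equation, so the minor is affine in it. We can therefore replace the vectors by point masses, one at a time, keeping the minor nonzero. Hence the columns are $k$-connected. The same argument applies to the rows.

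Conversely, take $k$ row selections that connect $D$, and a nonzero minor for them. Substitute $v_{w,B}(y)=p_w(x,y)/p_w(B)$ for $(x,y)\in B$, and multiply each block equation by $p_w(B)$. The minor becomes a homogeneous polynomial in the entries of $p$. It is not the zero polynomial, since it is nonzero when $p_w$ is the indicator of the $w$th selection. The column selections give a second nonzero homogeneous polynomial. Some positive $p$ is a zero of neither. After normalization, this $p$ is rigid.
\end{proof}

Next we follow the posterior distributions along a protocol. They form a bi-martingale in the sense of~\cite{AH}. Let $N=\max\{|\cX|,|\cY|\}$. Let $P_0$ and $E_0$ refer to a run on independent uniform inputs in $C\times D$, and discard the nodes that this run never reaches. The probability of reaching a node $u$ factors as
\begin{equation}\label{eq:rect}
P(u|x,y)=P_0(u)\,\alpha_u(x)\,\beta_u(y),
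\end{equation}
where $\alpha_u\in[0,N]^C$ and $\beta_u\in[0,N]^D$ have mean entry $1$. At the root both are the all-ones vector $\mathbf 1$. A message of Alice leaves $\beta$ unchanged and preserves the $P_0$-expectation of $\alpha$. A message of Bob does the reverse. Define
\begin{align*}
\ell(\alpha,\beta)={}&\sum_{\text{row tests}}\alpha(x_B)\,\big|\avg{\beta}{w,B}-\avg{\beta}{w,B'}\big|\\
&+\sum_{\text{column tests}}\beta(y_B)\,\big|\avg{\alpha}{w,B}-\avg{\alpha}{w,B'}\big|,
\end{align*}
where $x_B$ (resp.\ $y_B$) is the row (resp.\ column) containing $B$. Write $\ell_u=\ell(\alpha_u,\beta_u)$.

\begin{claim}\label{cl:doob}
We have $E_0\ell_M=0$ if and only if $\Lambda=0$. There is a constant $c_1$, independent of the protocol, such that $E_0\ell_M\leq c_1\sqrt\Lambda$ and, for every $\lambda>0$,
\[
P_0(\ell_u\geq\lambda\text{ at some node $u$ of the run})\leq c_1\sqrt\Lambda/\lambda.
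\]
\end{claim}
\begin{proof}
By \eqref{eq:rect}, $E_0\ell_M$ is the sum of $\|P_{M|w,B}-P_{M|w,B'}\|_1$ over all tests. Also
\[
I(M;G|X,F,W)=\sum_{w,B}p_w(B)\,\mathrm{KL}\big(P_{M|w,B}\,\big\|\,P_{M|w,R(B)}\big),
\]
summed over row blocks of positive mass, and similarly for $H$. These identities and Pinsker's inequality give the first two assertions. The function $\ell$ is convex in each argument separately. So $\ell_u$ is a nonnegative submartingale under $P_0$, and Doob's maximal inequality gives the last assertion.
\end{proof}

\begin{claim}\label{cl:rigid}
Suppose $p$ is rigid on $C\times D$ and $f$ is not constant there. Then there is a constant $c$ such that every protocol errs with probability at least $\frac12-c\sqrt\Lambda$ on some cell of $C\times D$.
\end{claim}
\begin{proof}
This is a form of the frontier argument of~\cite{MPR}. By rigidity, the sum of $|\avg{b}{w,B}-\avg{b}{w,B'}|$ over the row tests is a norm on vectors $b$ of mean zero, and likewise for column tests. So for some $\kappa>0$,
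\begin{equation}\label{eq:kappa}
\begin{aligned}
\ell_u&\geq\kappa\,(\min\alpha_u)\,\|\beta_u-\mathbf 1\|_\infty,\\
\ell_u&\geq\kappa\,(\min\beta_u)\,\|\alpha_u-\mathbf 1\|_\infty.
\end{aligned}
\end{equation}
Let $d_u=\max\{\|\alpha_u-\mathbf 1\|_\infty,\|\beta_u-\mathbf 1\|_\infty\}\leq N$. Let $\mathcal E$ be the event that $d_u>\frac12$ somewhere on the run. At the first such node only one vector has just changed, so the other has all entries at least $\frac12$. By \eqref{eq:kappa}, $\ell_u\geq\kappa/4$ there. Claim~\ref{cl:doob} gives $P_0(\mathcal E)\leq4c_1\sqrt\Lambda/\kappa$. Outside $\mathcal E$, \eqref{eq:kappa} gives $d_M\leq2\ell_M/\kappa$. Hence
\[
E_0d_M\leq(4N+2)\,c_1\sqrt\Lambda/\kappa.
\]
Since $|\alpha_M(x)\beta_M(y)-1|\leq(N+1)d_M$, the transcript distribution on every cell is within $c\sqrt\Lambda$ of $P_0$ in total variation, for a constant $c$. Of two values taken by $f$ on $C\times D$, one is output with $P_0$-probability at most $\frac12$. Any cell with that value has the required error.
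\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Part (b)}: Apply Claims~\ref{cl:rank} and~\ref{cl:rigid} to a $k$-forbidden submatrix.

\underline{Part (a)}: We show by induction on $|C|+|D|$ that every $k$-state source with inputs in $C\times D$ has a perfectly secure protocol with at most $|C|+|D|-2$ bits. If $f$ is constant on $C\times D$, nothing is sent. Otherwise the source is not rigid, by Claim~\ref{cl:rank}. By symmetry, assume that a nonconstant $b$ passes all row tests. Constants also pass, so we may arrange that $\min b=0$ and $\max b=1$.

Bob sends a bit $S$ with $P(S=1|y)=b(y)$. This is a null-space disclosure of the kind used in~\cite{BY,RG}. Passing the row tests means that $I(S;G|X,F,W)=0$. Since $S$ is generated from $Y$, also $I(S;H|Y,F,W)=0$. Each value of $S$ rules out a column. So, given a value of positive probability, $(X,Y,W)$ is a $k$-state source on a smaller submatrix. The users run the protocol that induction provides for this source. The error is zero, and the leakage is zero by the chain rule.
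\end{proof}

\begin{remark}\label{rem:kp}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{KP}. A submatrix is forbidden in the sense of~\cite{KP} if $f$ is not constant on it and its rows and columns are connected when \emph{all} possible links are used.\footnote{We take the cells witnessing a link inside the submatrix. We pair $g$ with column links and $h$ with row links, as the privacy definition of~\cite{KP} requires. The two letters are interchanged where that paper defines its relations.} A spanning tree has fewer than $N$ edges, so this is the same as being $k$-forbidden for any $k\geq N$. If there is no such submatrix, apply (a) to the list of all uniform distributions on one or two cells. The resulting protocol is always correct. It has equal transcript distributions on any two cells that can be linked, which is the privacy requirement of~\cite{KP}. Conversely, a protocol meeting that requirement has $\Lambda=0$ for every source \cite[Claim~1]{KP}. With a forbidden submatrix, (b) shows that it cannot succeed with probability above $\frac12$ on every input.
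\end{remark}

\subsection{Dependence on the Number of Distributions}
In the classical problem every block is a single cell, so $k$ plays no role. Relaxing the privacy of just one user changes this.

\begin{thm}\label{thm:hier}
Fix $k\geq1$, and consider triples in which $h(x,y)=x$ and $g$ depends only on $y$. Some such triple has a $(k+1)$-forbidden submatrix but no $k$-forbidden submatrix. Deciding from the tables of such a triple whether every $k$-state source has a perfectly secure protocol is coNP-complete.
\end{thm}
The proof is in the Appendix.

\section{Privacy in Repeated Computation}
\subsection{Interactive Setting With a Fixed Source}
Let $(X_i,Y_i,W_i)$, $i=1,\dots,n$, be i.i.d.\ copies of a source. A protocol $\Pi_n$ on inputs $X^n,Y^n$ has error $P(Z^n\neq F^n)$ and leakage
\[
\Lambda_n=I(M;G^n|X^n,F^n,W^n)+I(M;H^n|Y^n,F^n,W^n).
\]
The triple is \emph{asymptotically securely computable} for the source if some sequence $\Pi_n$ has error tending to zero and $\Lambda_n=o(n)$. The number of rounds may grow with $n$ unless we specify it. Conditioning on $Z^n$ in place of $F^n$, as in~\cite{KP}, changes $\Lambda_n$ by $o(n)$ by Fano's inequality. Perfect security implies asymptotic security in the same number of rounds, by parallel repetition.

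In the other direction we use the following reduction, proved in the Appendix.

\begin{claim}\label{cl:single}
Suppose $\Pi_n$ has error at most $\epsilon$ and $\Lambda_n\leq n\epsilon$. In each case below there is a single-copy protocol with the same number of rounds, error at most $\epsilon$, and the stated leakage.
\begin{enumerate}[(a)]
\item If $X$ and $Y$ are independent, then $\Lambda\leq\epsilon$.
\item If $h(x,y)=x$ and $1\leq m\leq n/2$ is an integer, then
\[
\Lambda\leq \frac{n\epsilon}{m}+2\epsilon+\frac{2m}{n}\log|\cY|.
\]
\end{enumerate}
\end{claim}
Take $m=\lceil n\sqrt\epsilon\,\rceil$ in (b). In both cases, asymptotic security then gives $\epsilon$-secure single-copy protocols for every $\epsilon>0$.

We now characterize the case $h(x,y)=x$, with $g$ and the source arbitrary. The case $g(x,y)=y$ is symmetric. Say that $x,x'$ are \emph{tied at $y$} if $f(x,y)=f(x',y)$ and $p_w(x,y)p_w(x',y)>0$ for some $w$. For $D\subseteq\cY$, let $\equiv_D$ be the equivalence relation on $\cX$ generated by the ties at elements of $D$.

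A \emph{chain} $s$ is a sequence $\cY=D_0\supsetneq D_1\supsetneq\dots\supsetneq D_j$ with $j\geq0$. We write $sD'$ for $s$ extended by a set $D'$. A \emph{record} is a pair $(s,z)$ with $z$ a value of $f$. The unknown is a conditional distribution $q(s,z|x,y)$ on records. Let $Q(s|x,y)$ be the total probability of the records whose chain begins with $s$. We impose the following linear conditions for every chain $s$, with last set $D$, and every $z$.
\begin{enumerate}[(L1)]
\item If $x\equiv_Dx'$, then for all $y$ and all $D'\subsetneq D$,
\begin{align*}
q(s,z|x,y)&=q(s,z|x',y),\\
Q(sD'|x,y)&=Q(sD'|x',y).
\end{align*}
\item $Q(s|x,y)=0$ if $y\notin D$.
\item $q(s,z|x,y)=0$ if $p_{XY}(x,y)>0$ and $z\neq f(x,y)$.
\item For each $x$, the vector $q(s,z|x,\cdot)$ passes all row tests of $\cX\times\cY$ that lie in row $x$.
\end{enumerate}

\begin{thm}\label{thm:lp}
Let $h(x,y)=x$. For any $f$, $g$ and any source, the following are equivalent.
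\begin{enumerate}[(i)]
\item The triple is asymptotically securely computable.
\item Conditions (L1)--(L4) have a solution.
\item There is a perfectly secure protocol with at most $2|\cY|$ rounds.
\end{enumerate}
\end{thm}
\begin{proof}
We have already noted that (iii) implies (i).

\underline{(ii) implies (iii)}: Start from the chain $(\cY)$. At a chain $s$ with last set $D$, Alice announces her class under $\equiv_D$. Bob then announces the output $z$ and stops, or extends the chain by $D'$, with respective probabilities
\[
\frac{q(s,z|x,y)}{Q(s|x,y)}\qquad\text{and}\qquad\frac{Q(sD'|x,y)}{Q(s|x,y)}.
\]
He can compute the numerators by (L1), and the denominator is their sum. The resulting record has distribution $q$. By (L2) every announced set contains $y$, so there are at most $|\cY|$ exchanges. By (L3) the output is correct.

The transcript is a function of $x$ and the record, so (L4) gives privacy against Alice. If $x,x'$ are tied at $y$, then $x\equiv_Dx'$ for every set $D$ announced on input $y$. The transcript therefore has the same distribution on $(x,y)$ and $(x',y)$. This gives privacy against Bob.

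\underline{(i) implies (ii)}: By Claim~\ref{cl:single}, there is an $\epsilon$-secure protocol for every $\epsilon\in(0,1)$. Use the factorization \eqref{eq:rect} on $\cX\times\cY$, and put $\eta=\epsilon^{1/8}$. For a node $u$, let $D(u)$ be the set of $y$ such that $\beta(y)\geq\eta$ at every node from the root to $u$, inclusive. The distinct sets $D(u)$ along a run form a chain. Together with the output they form a record. Let $q_\epsilon(\cdot|x,y)$ be its distribution. There are finitely many records, so $q_\epsilon$ converges to some $q$ along a sequence $\epsilon\to0$. We check the conditions for $q$.

Condition (L3) holds because the error tends to zero. The record is a function of $M$, and $\|P_{M|w,B}-P_{M|w,B'}\|_1\leq c_1\sqrt\epsilon$ for every test by the proof of Claim~\ref{cl:doob}. This gives (L4). For (L2), sum \eqref{eq:rect} over the nodes at which $\beta(y)$ first falls below $\eta$. On input $(x,y)$, the probability that $y$ ever leaves $D(u)$ is thus at most $N\eta$.

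For (L1), let $x\equiv_Dx'$. Each event in (L1) says that the run meets a set $\mathcal A$ of pairwise incomparable nodes. For the first event, $\mathcal A$ consists of the leaves with record $(s,z)$. For the second, it consists of the nodes where the chain changes from $s$ to $sD'$. For $u\in\mathcal A$, let $u^-$ be $u$ in the first case and the parent of $u$ in the second. Then $D(u^-)=D$. Also $\alpha_{u^-}=\alpha_u$, because only Bob's messages change the chain.

Suppose that $\ell_{u^-}<\eta^2$. Column blocks are single cells, so distinct inputs $x_1,x_2$ tied at some $y'\in D$ form a column test. Hence
\[
\beta_{u^-}(y')\,|\alpha_u(x_1)-\alpha_u(x_2)|<\eta^2.
\]
As $\beta_{u^-}(y')\geq\eta$, following a path of ties gives $|\alpha_u(x)-\alpha_u(x')|\leq N\eta$. By Claim~\ref{cl:doob}, the remaining nodes of $\mathcal A$ have total $P_0$-probability at most $c_1\sqrt\epsilon/\eta^2=c_1\epsilon^{1/4}$. The probabilities of meeting $\mathcal A$ on $(x,y)$ and on $(x',y)$ therefore differ by at most
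\[
\sum_{u\in\mathcal A}P_0(u)\beta_u(y)|\alpha_u(x)-\alpha_u(x')|\leq N^2\big(\eta+c_1\epsilon^{1/4}\big).
\]
This tends to zero, which proves (L1).
\end{proof}

The next theorem keeps the number of rounds unchanged. Since our protocols announce the output, its case (c) is essentially \cite[Theorem~2]{KP}.

\begin{thm}\label{thm:rounds}
Fix a triple, a source and $r\geq1$. Asymptotically secure computability in $r$ rounds is equivalent to the existence of a perfectly secure $r$-round protocol in each of these cases:
\begin{enumerate}[(a)]
\item $X$ and $Y$ are independent;
\item $h(x,y)=x$ or $g(x,y)=y$;
\item $r\leq2$.
\end{enumerate}
\end{thm}
\begin{proof}
In cases (a) and (b), Claim~\ref{cl:single} gives $\epsilon$-secure $r$-round protocols for arbitrarily small $\epsilon$. We may assume that they have the same first speaker. Describe a protocol by its labels $(\alpha_u,\beta_u)$ on $\cX\times\cY$ and its transition probabilities $P_0(u'|u)$. Any labelled tree with the properties listed after \eqref{eq:rect} defines a protocol: Alice moves from $u$ to $u'$ with probability $P_0(u'|u)\alpha_{u'}(x)/\alpha_u(x)$, and Bob acts similarly. Give a leaf the cost
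\[
\ell(\alpha,\beta)+\min_z\sum_{(x,y):f(x,y)\neq z}p_{XY}(x,y)\alpha(x)\beta(y).
\]
An $\epsilon$-secure protocol has $P_0$-expected cost at most $c_1\sqrt\epsilon+\epsilon$.

Work from the last round to the first. By Carath\'eodory's theorem, we can reweight the children of each node so that at most $N+1$ remain, while preserving the mean of the speaker's vector and the expected cost below the node. Labelled trees of depth $r$ with $N+1$ children per node form a compact set, on which the expected cost is continuous. So some tree has expected cost zero. With the minimizing outputs, it is perfectly secure by Claim~\ref{cl:doob}.

In case (c), pass to a subsequence with the same first speaker, say Alice. Replace Bob's message, if there is one, by $Z^n$. This does not increase the leakage to Bob. Alice's message is generated from $X^n$, so now
\[
I(M;Y^n|X^n,F^n,W^n)\leq H(Z^n|F^n)=o(n).
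\]
The argument for (b) gives a perfectly secure $r$-round protocol for $(f,y,h)$. It is also secure for $(f,g,h)$.
\end{proof}

Without these hypotheses, the equivalence fails for every $r\geq3$. A block code can use the unprotected part of one sample to protect another sample.

\begin{exmp}\label{ex:ot}
Take $k=1$. Let $U,V,K_0,K_1,J$ be independent uniform bits. Let $\Theta$ be an independent bit with $P(\Theta=1)=\frac23$.
\begin{itemize}
\item If $\Theta=0$, then $X=(0,U)$, $Y=(0,V)$, and $(F,G,H)=(UV,V,U)$.
\item If $\Theta=1$, then $X=(1,K_0,K_1)$, $Y=(1,J,K_J)$, and $F=G=H=0$.
\end{itemize}
The functions are arbitrary outside the support.

Both users know $\Theta^n$. Except with exponentially small probability, they can pair each position having $\Theta=0$ with its own position having $\Theta=1$. If they cannot, they output zeros. On each pair they run Beaver's precomputed oblivious transfer~\cite{Beaver95}. Bob sends $E=V\oplus J$. Alice replies with $L_0=K_E$ and $L_1=K_{1\oplus E}\oplus U$. Bob computes $L_V\oplus K_J=UV$, and in the third round he announces $F^n$.

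Condition on $\Theta^n$. The bits $E$ are independent of $(X^n,F^n,G^n)$, and the transcript is a function of these bits and $(X^n,F^n)$. The bits $L_{1\oplus V}$ are masked by $K_{1\oplus J}$, so they are independent of $(Y^n,F^n,H^n)$. The transcript is a function of these bits and $(Y^n,F^n)$. Thus $\Lambda_n=0$, and the triple is asymptotically securely computable in three rounds.

Now take an $\epsilon$-secure single-copy protocol with any number of rounds. Given $\Theta=0$, it is $3\epsilon$-secure for AND on uniform bits. That source is rigid, by the tests in row $U=0$ and column $V=0$. Claim~\ref{cl:rigid} gives $12\epsilon\geq\frac12-c\sqrt{3\epsilon}$. So $\epsilon$ is bounded away from zero, and in particular no perfectly secure protocol exists.
\end{exmp}

\subsection{Asymptotic Distribution-Free Setting}
With many samples, an unknown distribution can be learned at negligible cost in privacy. This brings triples such as Example~\ref{ex:small}, which \cite[Theorem~1]{KP} excludes, within reach of protocols that know nothing about the distribution.

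\begin{thm}\label{thm:univ}
Fix a triple $(f,g,h)$.
\begin{enumerate}[(a)]
\item If there is no $1$-forbidden submatrix, one sequence of error-free protocols has $\Lambda_n=o(n)$ uniformly over all $1$-state sources. If $h(x,y)=x$ or $g(x,y)=y$, this condition is necessary for asymptotically secure computability under all $1$-state sources.
\item If there is a $k$-forbidden submatrix, there are a $(k+1)$-state source and $\delta>0$ such that, for every $n$, every $\Pi_n$ has error greater than $\delta$ or $\Lambda_n>\delta n$.
\end{enumerate}
\end{thm}
\begin{proof}
\underline{Part (a)}: Necessity follows from Theorems~\ref{thm:lp} and~\ref{thm:main}(b). For sufficiency, the users exchange their first $m=\lceil\sqrt n\,\rceil$ inputs. They add one to the count of every cell and normalize, obtaining a positive distribution $\hat p$. On each remaining position they independently run a perfectly secure protocol for $\hat p$, given by Theorem~\ref{thm:main}(a). It errs on no input, because $\hat p$ is positive.

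Let $\tau$ be the total variation distance between $\hat p$ and the true distribution $p$. It tends to zero in probability, uniformly in $p$. Write $p=(1-\tau)\mu+\tau\nu$ and $\hat p=(1-\tau)\mu+\tau\hat\nu$ with distributions $\mu,\nu,\hat\nu$. Conditioning on the mixture component changes a conditional mutual information by at most the binary entropy $H_2(\tau)$. The single-copy leakage to Alice is zero under $\hat p$. Under $p$ it is therefore at most $2H_2(\tau)+\tau\log|\cY|$. The remaining positions are independent given the first $m$, so the total leakage to Alice is at most
\[
m\log|\cY|+n\,E\big[2H_2(\tau)+\tau\log|\cY|\big]=o(n).
\]
The same argument applies to Bob.

\underline{Part (b)}: Let $p$ be a rigid $k$-state source on the $k$-forbidden submatrix $C\times D$. Scale $p$ down until every cell has total mass below $1/(|C||D|)$. Add a state $k+1$ that brings every cell up to this mass. The new source is still rigid, since it retains all tests of $p$. Its inputs are independent and uniform on $C\times D$. If $\Pi_n$ has error at most $\delta$ and $\Lambda_n\leq\delta n$, Claims~\ref{cl:single}(a) and~\ref{cl:rigid} give $|C||D|\delta\geq\frac12-c\sqrt\delta$. This is false for small $\delta$.
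\end{proof}

In (b), $\Lambda_n$ is an average over $w^n$ of the leakage under the input distribution $\prod_ip_{XY|W=w_i}$. So a forbidden submatrix in the sense of~\cite{KP} rules out protocols that have vanishing error and leakage $o(n)$ uniformly over all distributions on input blocks.

\begin{remark}
When neither user hides its whole input, we have not characterized secure computability for an individual source. In that case we also do not know whether the condition of Theorem~\ref{thm:univ}(a) is necessary. Example~\ref{ex:ot} shows that Claim~\ref{cl:single} cannot be extended to all sources and triples.
\end{remark}

\appendix
\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Let $V$ be a finite coloured set, and let $S_1,\dots,S_m\subseteq V$ with $m\geq1$. Call $T\subseteq V$ \emph{admissible} if it meets every $S_j$ and has at most $k$ elements of each colour. We construct a triple that has a $k$-forbidden submatrix exactly when an admissible set exists.

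The rows are $x_*,x_0,\dots,x_m$. The columns are $y_0,\dots,y_m$ and the elements of $V$. Let $h=x$. Let $g$ be the colour of the column, where each $y_j$ has a new colour of its own. The function $f$ is constant on each of the following disjoint sets:
\begin{gather*}
\{x_j\}\times\{y_{j-1},y_j\}\quad(1\leq j\leq m),\\
\{x_*\}\times(\{y_m\}\cup V),\qquad \{x_0,x_*\}\times\{y_0\},\\
\big(\{x_0\}\cup\{x_j:v\in S_j\}\big)\times\{v\}\quad(v\in V).
\end{gather*}
It takes different values on different sets, and a new value on each remaining cell. Only the first two kinds of set can link columns, and only the last two can link rows.

Let $T$ be admissible. Take all rows and the columns $\{y_0,\dots,y_m\}\cup T$. Row $x_*$ is linked to $x_0$ in column $y_0$, and each $x_j$ with $j\geq1$ is linked to $x_0$ in a column of $T\cap S_j$. The columns $y_0,\dots,y_m$ form a path. With $k$ selections in row $x_*$, every element of $T$ can be linked to $y_m$. So this submatrix is $k$-forbidden.

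Conversely, let $C\times D$ be $k$-forbidden, and put $T=D\cap V$. There are at least two rows and two columns, so each of them has a link. A row $x_j$ with $j\geq1$ needs a column of $S_j$ for its link, and a column of $V$ needs row $x_*$. As $C\neq\{x_0\}$, it follows that $x_*\in C$. The link of $x_*$ forces $y_0\in D$, that of $y_0$ forces $x_1\in C$, and that of $x_1$ forces $T\neq\emptyset$. A path of links from $y_0$ to $T$ must pass through $y_1,\dots,y_m$, so it uses every row $x_1,\dots,x_m$. These rows have links, so $T$ meets every $S_j$. Finally, each element of $T$ must be picked in row $x_*$ by one of the $k$ selections, and a selection picks at most one element of each colour. Hence $T$ is admissible.

For the first assertion, let $V$ consist of $k+1$ elements of one colour, and let the $S_j$ be its singletons. An admissible set exists for $k+1$ but not for $k$.

For the second assertion, a submatrix with its selections certifies in polynomial time that the condition of Theorem~\ref{thm:main}(a) fails. For hardness, take a CNF formula. For each variable, put its two literals and $k-1$ extra elements into $V$, with one colour per variable. Let the $S_j$ be the clauses and the singletons of the extra elements. An admissible set contains all extra elements, so it has room for at most one literal of each variable. Thus it exists exactly when the formula is satisfiable.
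\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:single}]
Write $\sA_i=(X_i,F_i,W_i)$ and $\sB_i=(Y_i,F_i,W_i)$. If variables $U_1,\dots,U_t$ are independent given a variable $O$, then
\begin{equation}\label{eq:super}
\sum_iI(M;U_i|O)\leq I(M;U_1,\dots,U_t|O).
\end{equation}
In both cases the users place their inputs at a publicly chosen position $i$, fill the other positions with samples from $p_{XY}$, run $\Pi_n$, and output $Z_i$. The error is then at most $\epsilon$.

\underline{Case (a)}: The index $i$ is uniform, and each user samples its other inputs privately. Given $i$, the leakage to Alice is $I(M;G_i|\sA_i)\leq I(M;G_i|\sA^n)$, since different positions are independent. By \eqref{eq:super}, its average is at most $\frac1nI(M;G^n|\sA^n)$. Adding the same bound for Bob gives $\Lambda\leq\Lambda_n/n$.

\underline{Case (b)}: We modify the embedding of~\cite{BR} (see also~\cite{MI}) so that very few of Bob's inputs become public. Publicly choose a uniform ordering of $\{1,\dots,n\}$ and a uniform $j\in\{0,\dots,m-1\}$. Let $S$ consist of the last $j$ indices, let $i$ be the index just before them, and let $T$ contain the rest. Sample $X_T$ and $Y_S$ publicly. Alice samples $X_S$ privately from $p_{X|Y}$, and Bob samples $Y_T$ privately from $p_{Y|X}$.

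Fix the ordering and $j$. By independence of the positions, the leakage to Bob is
\[
I(M,X_T,Y_S;X_i|\sB_i)\leq I(M;X_i|\sB^n,X_T).
\]
As $j$ varies, the right side runs through the last $m$ terms of the chain rule for $I(M;X^n|\sB^n)\leq n\epsilon$. Its average is at most $n\epsilon/m$.

Similarly, the leakage to Alice is
\[
I(M,X_T,Y_S;G_i|\sA_i)\leq I(M;G_i|\sA^n,Y_S).
\]
Given $S$ alone, $i$ is uniform over the at least $n/2$ indices outside $S$. By \eqref{eq:super},
\begin{align*}
\sum_{i\notin S}I(M;G_i|\sA^n,Y_S)&\leq I(M,Y_S;G^n|\sA^n)\\
&\leq n\epsilon+m\log|\cY|.
\end{align*}
So the average leakage to Alice is at most $2\epsilon+\frac{2m}{n}\log|\cY|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KP} G.~R. Kurri and V.~M. Prabhakaran, ``Secure computation to hide functions of inputs,'' arXiv:2005.05111, 2020.
\bibitem{Beaver89} D.~Beaver, ``Perfect privacy for two-party protocols,'' in \emph{Proc. DIMACS Workshop on Distributed Computing and Cryptography}, 1989.
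\bibitem{Kus} E.~Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, vol.~5, no.~2, 1992.
\bibitem{MPR} H.~K. Maji, M.~Prabhakaran, and M.~Rosulek, ``Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation,'' in \emph{Proc. TCC}, 2009.
\bibitem{KMR} R.~K\"unzler, J.~M\"uller-Quade, and D.~Raub, ``Secure computability of functions in the IT setting with dishonest majority and applications to long-term security,'' in \emph{Proc. TCC}, 2009.
\bibitem{DKRP} D.~Data, G.~R. Kurri, J.~Ravi, and V.~M. Prabhakaran, ``Interactive secure function computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020. arXiv:1812.03838.
\bibitem{BKMN22} S.~Basu, H.~Amini Khorasgani, H.~K. Maji, and H.~H. Nguyen, ``Geometry of secure two-party computation,'' in \emph{Proc. FOCS}, 2022.
\bibitem{BKMN26} S.~Basu, H.~Amini Khorasgani, H.~K. Maji, and H.~H. Nguyen, ``Solving polynomial inequalities over spaces of convex sets and applications,'' arXiv:2608.07794, 2026.
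\bibitem{BY} T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with encoder breakdown,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, 1989.
\bibitem{RG} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' arXiv:1712.08500, 2017.
\bibitem{MS} B.~Moraffah and L.~Sankar, ``Privacy-guaranteed two-agent interactions using information-theoretic mechanisms,'' arXiv:1610.00663, 2016.
\bibitem{KM} D.~Kifer and A.~Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, vol.~39, no.~1, 2014.
\bibitem{Edm} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.
\bibitem{AH} R.~J. Aumann and S.~Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.}, vol.~54, 1986.
\bibitem{Beaver95} D.~Beaver, ``Precomputing oblivious transfer,'' in \emph{Proc. CRYPTO}, 1995.
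\bibitem{BR} M.~Braverman and A.~Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.
\bibitem{MI} N.~Ma and P.~Ishwar, ``Some results on distributed source coding for interactive function computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, 2011.
\end{thebibliography}
\end{document}
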